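# AN OPTIMAL BERNSTEIN INEQUALITY FOR STRONGLY MIXING OPERATORS, AND SEMI-SUPERVISED LEAST SQUARES REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Bernstein inequality for the operator norm of a sum of $n$ $\alpha$-mixing random matrices or Hilbert–Schmidt operators. It involves only an intrinsic dimension and requires neither stationarity nor coupling. When the mixing coefficients decay exponentially, dependence costs one factor $\log n$ in the linear term. The best factor previously known was $(\log n)^2$, both for real $\alpha$-mixing variables and for matrices under the stronger $\beta$-mixing condition. We show that $\log n$ is optimal, even for deviations proportional to $n$. As an application, we improve the learning rate, the confidence bound and the number of unlabelled samples in regularized semi-supervised regression with dependent data.

**Keywords.** strong mixing; matrix Bernstein inequality; effective number of observations; semi-supervised learning; least squares regression.

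**AMS subject classifications.** 60E15; 60B20; 68T05; 62J02.

## 1. Introduction

We consider kernel regression from a dependent sample, and the concentration problem on which its analysis rests. Let $K$ be a Mercer kernel on a compact set $X$, with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(\cdot,x)$ and $\kappa^2=\sup_xK(x,x)$. Let $z_i=(x_i,y_i)$ be a stationary sequence with marginal law $\rho$ on $X\times[-M,M]$ and regression function $f_\rho$. We observe $z_1,\dots,z_m$ and the unlabelled inputs $x_{m+1},\dots,x_{m+l}$. Tong and Ng [20] studied the estimator

$$f_{D^*,\lambda}=\Big(\frac1{m+l}\sum_{i=1}^{m+l}K_{x_i}\otimes K_{x_i}+\lambda I\Big)^{-1}\frac1m\sum_{i=1}^my_iK_{x_i},\tag{1.1}$$

which is regularized least squares when $l=0$. Let $L_K$ be the integral operator of $K$ with respect to $\rho_X$. The standard assumptions are

$$f_\rho=L_K^rg_\rho,\quad g_\rho\in L^2_{\rho_X},\qquad \mathcal N(\lambda):=\mathrm{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le C_0\lambda^{-\beta},\tag{1.2}$$

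with $r,\beta\in(0,1]$. For mixing coefficients $\alpha(k)\le ce^{-bk^t}$, the error bound in [20] is $\mathcal O\big(\eta^{-3/2}(\log m)^{3/(2t)}m^{-r/(2r+\beta)}\big)$ with confidence $1-\eta$. For $r<1/2$ it requires $m+l\ge m^{(1+\beta)/(2r+\beta)}$.

With independent samples, the dependence on $\eta$ is logarithmic and no unlabelled data are needed when $2r+\beta>1$ [9]. The reason is the operator Bernstein inequality [12, 21]. The analyses for $\alpha$-mixing samples in [17, 18, 20] rely instead on second moments of the much larger Hilbert–Schmidt norm. The underlying question is whether the operator inequality survives $\alpha$-mixing, and at what cost in sample size.

For real variables, Modha and Masry [13] proved a Bernstein inequality in which $n$ observations count as $n^{t/(t+1)}$ independent ones. Merlevède, Peligrad and Rio improved this for $t=1$ in [10] and for $t<1$ in [11]. For $t=1$, their Bernstein inequality has a factor $(\log n)^2$ in the linear term. Their Hoeffding-type inequality has a factor $\log n\log\log n$. The $(\log n)^2$ version is still the one used in the recent work [5], although $\log n$ suffices for geometrically ergodic Markov chains [1].

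For matrices, Banna, Merlevède and Youssef [2] obtained the $(\log n)^2$ inequality under exponential $\beta$-mixing. Their proof and those in [4, 8] couple blocks of the sample with independent copies, which $\alpha$-mixing does not allow uniformly in the dimension. Other results use a Markov structure [7, 14, 22].

Our main contribution is an operator inequality under $\alpha$-mixing alone. Consider centered self-adjoint operators $\xi_i$ of norm at most $B$, with variance parameter $v$ and intrinsic dimension $d$ as defined in Section 3. For $p\ge1$, we show that with probability at least $1-de^{-p}$,

$$\Big\|\sum_{i=1}^n\xi_i\Big\|\le C\Big(\sqrt{nvp}+Bp(\log n)^{1/t}+Bp^{1/t}\Big).\tag{1.3}$$

This is a case of Theorem 3.1, which holds for arbitrary mixing coefficients with absolute constants. To our knowledge, (1.3) with $t=1$ is new even for real variables. We also prove that the factors $(\log n)^{1/t}$ and, for $t<1$, $p^{1/t}$ cannot be lowered. For $t=1$, we construct sequences whose averages deviate by a constant with probability at least $\exp(-Cn/\log n)$. In this sense the effective number of observations under exponential mixing has exact order $n/\log n$.

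The proof uses the same covariance inequality as [20]. The difference is that we first subtract from the sum a linear combination of unitary operators. Its operator norm is bounded deterministically, and only the remainder is estimated in the Hilbert–Schmidt norm.

Several ingredients have precedents. The Cantor-type blocks come from [10]; averaging over their translates is what removes the second logarithm. Ordered products of exponentials with a complex parameter were used in [19] and, for expander walks, in [7]. Lemma 3.1(i) is an operator form of a lemma of Volkonskii and Rozanov [23]. Polynomial inequalities were used to bound random matrix norms, in a different way, in [3].

Section 2 collects preliminaries. Section 3 proves the inequality and its optimality. Section 4 applies it to (1.1), and Section 5 contains concluding remarks.

## 2. Preliminaries

For $\sigma$-algebras $\mathcal J$ and $\mathcal K$, put $\alpha(\mathcal J,\mathcal K)=\sup|P(A\cap A')-P(A)P(A')|$, where $A\in\mathcal J$ and $A'\in\mathcal K$.

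**Definition 2.1.** *The mixing coefficients of a sequence $(z_i)$ are*
$$\alpha(k)=\sup_j\alpha\big(\sigma(z_i:i\le j),\ \sigma(z_i:i\ge j+k)\big).$$
*The sequence is geometrically $\alpha$-mixing if, for some $b,c,t>0$,*
$$\alpha(k)\le ce^{-bk^t},\qquad k\ge1.\tag{2.1}$$

The coefficients are nonincreasing. For a sequence of length $n$ they vanish when $k\ge n$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|\xi\|_\infty$ for the essential supremum of $\|\xi\|$.

**Lemma 2.1** (Dehling and Philipp [6]). *Let $\xi,\chi$ be bounded random vectors in a real separable Hilbert space, measurable with respect to $\mathcal J,\mathcal K$ respectively. Then*
$$|E\langle\xi,\chi\rangle-\langle E\xi,E\chi\rangle|\le15\,\alpha(\mathcal J,\mathcal K)\|\xi\|_\infty\|\chi\|_\infty.$$

We use it in the following form.

**Lemma 2.2.** *Let $T_1,T_2$ be bounded random linear maps between finite-dimensional complex Hilbert spaces, measurable with respect to $\mathcal J,\mathcal K$ respectively, such that $T_2T_1$ is defined. Then*
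$$\|E(T_2T_1)-(ET_2)(ET_1)\|\le15\,\alpha(\mathcal J,\mathcal K)\|T_1\|_\infty\|T_2\|_\infty.$$

*Proof.* For fixed unit vectors $u,w$, apply Lemma 2.1 to $T_1u$ and $T_2^*w$ with the inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. Then take the supremum over $u,w$. □

The next lemma supplies the coefficients of the combination of unitary operators.

**Lemma 2.3.** *Let $0<h\le s/8$ and let $q\ge1$ be an integer. There is a real signed measure $\mu$ on $[-s/4,s/4]$, of total variation at most $5q/s$, such that $\nu=(\delta_h-\delta_0)/h-\mu$ satisfies*
$$\int x^kd\nu=0\quad(0\le k\le q),\qquad\Big|\int x^kd\nu\Big|\le\frac{9q}s\Big(\frac s4\Big)^k\quad(k>q).$$

*Proof.* Let $f$ be a real polynomial of degree at most $q$ with $|f|\le1$ on $[-s/4,s/4]$. Bernstein's classical inequality for polynomials gives $|f'(x)|\le q/\sqrt{(s/4)^2-x^2}$. On $[0,h]$ this is at most $5q/s$. Hence the functional $f\mapsto(f(h)-f(0))/h$ has norm at most $5q/s$ on the polynomials of degree at most $q$. The Hahn–Banach and Riesz theorems provide $\mu$. For $k>q$, the $k$-th moment of $\nu$ is at most $h^{k-1}+(5q/s)(s/4)^k$ in absolute value, which gives the stated bound. □

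## 3. A Bernstein inequality for mixing operators

Let $n\ge3$. Let $\xi_1,\dots,\xi_n$ be random self-adjoint Hilbert–Schmidt operators on a separable Hilbert space $\mathcal H$, with mixing coefficients $\alpha(k)$. Put $S_I=\sum_{i\in I}\xi_i$ and $S=\sum_{i=1}^n\xi_i$. Given $p\ge1$, define

$$J=\lceil\log_2p\rceil,\qquad g_j=\min\big\{k\ge1:\ 15\alpha(k)\le n^{-7}e^{-2^{j+1}}\big\},\qquad\tau=\Big\lceil\sum_{j=0}^J2^{-j}g_j\Big\rceil.\tag{3.1}$$

We assume that, for some $B,v>0$ and $d\ge1$,

$$E\xi_i=0,\qquad\|\xi_i\|\le B,\qquad\|\xi_i\|_{HS}^2\le dB^2,\tag{3.2}$$

and that every interval $I\subset\{1,\dots,n\}$ with $|I|\le\tau$ satisfies

$$\|ES_I^2\|\le v|I|,\qquad E\|S_I\|_{HS}^2\le dv|I|.\tag{3.3}$$

The two Hilbert–Schmidt conditions follow from the others when $d=\dim\mathcal H$. In general $d$ can be much smaller, and $\mathcal H$ may have infinite dimension.

### 3.1. Blocks and products.

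In this subsection $B=1$, and $\mathcal H$ is complex and finite-dimensional. Put

$$s=\min\Big\{\frac1{2\tau},\sqrt{\frac p{nv}}\Big\}.\tag{3.4}$$

Starting from $\mathcal C_0=\{1,\dots,\tau\}$ and $n_0=\tau$, define
$$\mathcal C_{j+1}=\mathcal C_j\cup(\mathcal C_j+n_j+g_j),\qquad n_{j+1}=2n_j+g_j\qquad(0\le j<J).$$
Thus $\mathcal C_{j+1}$ consists of two copies of $\mathcal C_j$ separated by $g_j$ integers. We call this a gap of level $j$.

Let $\Pi=n_J+g_J$ and $\mathcal C=\mathcal C_J+\Pi\mathbb Z$. The copies of $\mathcal C_J$ in $\mathcal C$ are called groups. They are separated by gaps of level $J$, which have length $g_J$. By (3.1),
$$\Pi\le2^J\Big(\tau+\sum_{j=0}^J2^{-j}g_j\Big)\le2^{J+1}\tau.$$

For $\omega\in\{1,\dots,\Pi\}$, let $S^\omega$ be the sum of those $\xi_i$ with $i\in\mathcal C+\omega$. Each index occurs for exactly $2^J\tau$ values of $\omega$. Therefore

$$S=\frac1{2^J\tau}\sum_{\omega=1}^\Pi S^\omega,\qquad\|S\|\le\frac2\Pi\sum_{\omega=1}^\Pi\|S^\omega\|.\tag{3.5}$$

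Fix $\omega$. The copies of $\mathcal C_0$ in $\mathcal C+\omega$ meet $\{1,\dots,n\}$ in consecutive blocks $I_1,\dots,I_N$, where $N\le n$. Put $Y_u=S_{I_u}$, so that $\|Y_u\|\le\tau$ and $\|Y_u\|_{HS}\le\tau\sqrt d$. Let $E'$ denote expectation under the law in which different groups are independent and each group keeps its original joint law.

**Lemma 3.1.** *For $j\le u\le k$, let $T_u$ be a measurable function of $Y_u$ whose values are linear maps between finite-dimensional complex Hilbert spaces. Suppose that $T=T_k\cdots T_j$ is defined.*

*(i) If $\|T_u\|\le1$ for all $u$, then $\|ET-E'T\|\le n^{-6}e^{-2p}$.*

*(ii) If $\|T_u\|\le e$ and $\|ET_u\|\le e^{a_u}$ with $a_u\ge0$ for all $u$, then*
$$\|E'T-(ET_k)\cdots(ET_j)\|\le2n^{-6}e^{a_j+\dots+a_k}.$$

*Proof.* (i) The map $E'T$ is the ordered product of the expectations of the products within each group. Separate the groups one at a time by Lemma 2.2. All factors are contractions, so each of the at most $n$ steps costs at most $15\alpha(g_J)\le n^{-7}e^{-2p}$.

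(ii) Let $\Delta$ be the left-hand side divided by $e^{a_j+\dots+a_k}$. We show by induction on $k-j$ that $1+\Delta\le(1+n^{-7})^{k-j}$. For $k=j$ we have $\Delta=0$.

For $k>j$, split $T=T''T'$ at a gap of highest level $i$ among those between $I_j$ and $I_k$. If $i=J$, the two factors are independent under $E'$. If $i<J$, all the blocks lie in one copy of $\mathcal C_{i+1}$. There are then at most $2^{i+1}$ of them, and they have their original joint law. Lemma 2.2 gives
$$\|E'T-(E'T'')(E'T')\|\le15\alpha(g_i)e^{2^{i+1}}\le n^{-7}.$$
In both cases, with $\Delta',\Delta''$ the quantities for $T',T''$, we obtain $\Delta\le n^{-7}+\Delta'+\Delta''+\Delta'\Delta''$. Hence
$$1+\Delta\le(1+n^{-7})(1+\Delta')(1+\Delta''),$$
which completes the induction. Finally, $(1+n^{-7})^n-1\le2n^{-6}$. □

For $z,w\in\mathbb C$, define
$$W(z)=e^{\mathrm izY_N}\cdots e^{\mathrm izY_1},\qquad F(z,w)=\mathrm{Tr}\big(W(z)W(w)^*-I\big).$$
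The operator $W(x)$ is unitary for real $x$, and $W'(0)=\mathrm iS^\omega$.

**Lemma 3.2.** *For real $x,y\in[-s,s]$ and complex $z$ with $|z|\le s$,*

$$|EF(x,y)-E'F(x,y)|\le2dn^{-4}e^{-2p},\tag{3.6}$$

$$E'\|W(z)-I\|_{HS}^2\le6de^{8p}.\tag{3.7}$$

*Proof.* Let $|z|,|w|\le s$. Put
$$U_u=e^{\mathrm izY_u},\qquad V_u=e^{-\mathrm i\bar wY_u},\qquad Q_u=U_uV_u-I,\qquad\Phi_u(H)=U_uHV_u.$$
We regard $\Phi_u$ as a linear map on the Hilbert space of matrices with norm $\|\cdot\|_{HS}$.

The matrices $H_k=U_k\cdots U_1V_1\cdots V_k-I$ satisfy $H_k=\Phi_k(H_{k-1})+Q_k$, with $H_0=0$. Since $U_k$ and $V_k$ commute, $\mathrm{Tr}\,\Phi_k(H)=\mathrm{Tr}\,H+\mathrm{Tr}(Q_kH)$. Iterating these two identities gives

$$F(z,w)=\sum_k\mathrm{Tr}\,Q_k+\sum_{j<k}\mathrm{Tr}\big(Q_k\,\Phi_{k-1}\cdots\Phi_{j+1}(Q_j)\big).\tag{3.8}$$

We have $Q_u=e^{\zeta Y_u}-I$ with $|\zeta|\le2s$, and $2s\|Y_u\|\le1$. For complex $|x|\le1$,
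$$|e^x-1|\le2|x|,\qquad|e^x-1-x|\le|x|^2.$$
Hence $\|Q_u\|_{HS}\le2\sqrt d$. Each term of the double sum in (3.8) is therefore $4d$ times a product as in Lemma 3.1. Its two end factors are the contractions $\theta\mapsto\theta Q_j/(2\sqrt d)$ on $\mathbb C$ and $H\mapsto\mathrm{Tr}(Q_kH)/(2\sqrt d)$. Its other factors are the $\Phi_u$.

For real $z,w$, each $\Phi_u$ is an isometry. The first sum in (3.8) has the same mean under $E$ and $E'$, and the second has at most $n^2/2$ terms. So (3.6) follows from Lemma 3.1(i).

For complex $z,w$ we have $\|\Phi_u\|\le e^{2s\tau}\le e$. Put $a_u=4s^2v|I_u|$ and $a=\sum_ua_u\le4p$. We claim that

$$\|E\Phi_u\|\le e^{a_u},\qquad|E\,\mathrm{Tr}\,Q_u|\le da_u,\qquad\|EQ_u\|_{HS}\le\sqrt d\,a_u.\tag{3.9}$$

Drop the index $u$ from the operators. Since $EY=0$ and
$$0\preceq UU^*=e^{-2(\mathrm{Im}\,z)Y}\preceq I-2(\mathrm{Im}\,z)Y+4s^2Y^2,$$
we have $\|E\,UU^*\|\le1+a_u$. The same bound holds for $V$. For fixed $H,G$ of unit Hilbert–Schmidt norm,
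$$|E\,\mathrm{Tr}(G^*UHV)|\le\big(E\|G^*U\|_{HS}^2\big)^{1/2}\big(E\|HV\|_{HS}^2\big)^{1/2}\le1+a_u.$$
This proves the first bound in (3.9).

Next, write $Q=\zeta Y+Y\chi(Y)Y$, where $\|\chi(Y)\|\le4s^2$. Then $|E\,\mathrm{Tr}\,Q|\le4s^2E\|Y\|_{HS}^2\le da_u$. Moreover,
$$|\mathrm{Tr}(G^*EQ)|\le4s^2E\big(\|G^*Y\|_{HS}\|Y\|_{HS}\big)\le4s^2\|EY^2\|^{1/2}\big(E\|Y\|_{HS}^2\big)^{1/2}\le\sqrt d\,a_u.$$
This completes the proof of (3.9).

Applying Lemma 3.1(ii) to (3.8), we find
$$|E'F(z,w)|\le da+d\,\frac{a^2}2e^a+4dn^{-4}e^a\le2de^{2a}\le2de^{8p}.$$
Now (3.7) follows from the identity $\|W(z)-I\|_{HS}^2=F(z,z)-F(z,0)-F(0,z)$. □

We can now separate the bounded part of $S^\omega$ from its remainder.

**Proposition 3.1.** *Suppose that $p/s<n$. There is a random matrix $R^\omega$ such that*
$$\|S^\omega\|\le\frac{26p}s+\|R^\omega\|_{HS},\qquad E\|R^\omega\|_{HS}^2\le\Big(\frac{16p}s\Big)^2de^{-p}.$$

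*Proof.* Take $q=\lceil4p\rceil\le5p$ and $h=1/(8n^2)$. Since $s>1/n$, Lemma 2.3 applies. Define $R=R^\omega=\int W(x)\,d\nu(x)$. Then
$$\mathrm iS^\omega=\int W\,d\mu+\Big(W'(0)-\frac{W(h)-I}h\Big)+R.$$
By unitarity, the first term has norm at most $25p/s$. For real $x$ we have $\|W''(x)\|\le(\sum_u\|Y_u\|)^2\le n^2$. So the second term has norm at most $hn^2/2\le p/s$. This proves the first assertion.

Expand $W(z)-I=\sum_{k\ge1}A_kz^k$. Parseval's identity on the circle $|z|=s$ and (3.7) give
$$\sum_ks^{2k}E'\|A_k\|_{HS}^2\le6de^{8p}.$$
Since $R=\sum_{k>q}A_k\int x^kd\nu$, the Cauchy–Schwarz inequality yields
$$E'\|R\|_{HS}^2\le6de^{8p}\Big(\frac{9q}s\Big)^2\frac{16^{-q}}{15}\le825\Big(\frac ps\Big)^2de^{-3p}.$$

It remains to return to the original law. The measure $\nu$ is supported on the real interval $[-s,s]$ and has total mass zero. Hence
$$\|R\|_{HS}^2=\iint F(x,y)\,d\nu(x)\,d\nu(y).$$
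The total variation of $\nu$ is at most $16n^2+25n\le25n^2$. By (3.6),
$$E\|R\|_{HS}^2\le825(p/s)^2de^{-3p}+1250\,de^{-2p}.$$
Since $p\ge1$ and $p/s\ge2$, this is at most $256(p/s)^2de^{-p}$. □

### 3.2. The inequality.

**Theorem 3.1.** *Let $p\ge1$, let $\tau$ be given by (3.1), and assume (3.2) and (3.3). Then*

$$P\Big(\Big\|\sum_{i=1}^n\xi_i\Big\|>100\sqrt{nvp}+200Bp\tau\Big)\le de^{-p}.\tag{3.10}$$

*Proof.* By scaling we may take $B=1$. Let $(P_k)$ be finite-rank orthogonal projections increasing to the identity. The compressions $P_k\xi_iP_k$ satisfy (3.2) and (3.3), because $(P_kS_IP_k)^2\preceq P_kS_I^2P_k$. Their mixing coefficients do not exceed those of $(\xi_i)$, so the same $g_j$ can be used. Also $\|P_kSP_k\|\uparrow\|S\|$. We may therefore assume that $\mathcal H$ is finite-dimensional, and complexify it if necessary.

We have $p/s=\max\{2p\tau,\sqrt{nvp}\}$. If $p/s\ge n$, the result follows from $\|S\|\le n$. Otherwise (3.5) and Proposition 3.1 give
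$$\|S\|\le\frac{52p}s+\frac2\Pi\sum_{\omega=1}^\Pi\|R^\omega\|_{HS}.$$
By Minkowski's inequality, the last term has second moment at most $(32p/s)^2de^{-p}$. Markov's inequality now gives $P(\|S\|>84p/s)\le de^{-p}$. □

For geometric mixing, put
$$\Gamma_n(p)=p(\log n)^{1/t}+p^{1/t}.$$

**Corollary 3.1.** *Assume (2.1) and (3.2), and let $p\ge1$. There is $C_1=C_1(b,c,t)$ such that each of the following bounds holds with probability at least $1-de^{-p}$.*

*(i) If (3.3) holds for all intervals, then*
$$\|S\|\le C_1\big(\sqrt{nvp}+B\Gamma_n(p)\big).\tag{3.11}$$

*(ii) If $\|E\xi_i^2\|\le\sigma^2$ and $E\|\xi_i\|_{HS}^2\le d\sigma^2$ for all $i$, then*
$$\Big\|\frac Sn\Big\|\le C_1\Big(\sigma\sqrt{\frac{\Gamma_n(p)}n}+B\,\frac{\Gamma_n(p)}n\Big).\tag{3.12}$$

*The bound (3.12) also holds, with $d=2$, for centered random vectors in $\mathcal H$ satisfying (2.1), $\|\xi_i\|\le B$ and $E\|\xi_i\|^2\le\sigma^2$.*

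*Proof.* For $p>n$ the bounds follow from $\|S\|\le nB$, so let $p\le n$. By (2.1), $g_j\le C\big((\log n)^{1/t}+2^{j/t}\big)$. Hence
$$\tau\le C(\log n)^{1/t}+C\sum_{j=0}^J2^{j(1/t-1)}.$$
The sum is $\mathcal O(1)$ for $t>1$, $\mathcal O(\log n)$ for $t=1$, and $\mathcal O(p^{1/t-1})$ for $t<1$. Thus $p\tau\le C\Gamma_n(p)$, and (i) follows.

For (ii), the Cauchy–Schwarz inequality gives $S_I^2\preceq|I|\sum_{i\in I}\xi_i^2$. So (3.3) holds with $v=\tau\sigma^2$.

For vectors, adjoin to $\mathcal H$ an orthogonal unit vector $e_0$ and apply (ii) to $e_0\otimes\xi_i+\xi_i\otimes e_0$. This operator has norm $\|\xi_i\|$ and squared Hilbert–Schmidt norm $2\|\xi_i\|^2$. □

**Remark 3.1.** For $t=1$, solving (3.11) for $p$ gives, for all $x>0$,

$$P(\|S\|\ge x)\le e\,d\,\exp\Big(-\frac{x^2}{C(nv+Bx\log n)}\Big).\tag{3.13}$$

Theorem 2 of [10] treats $d=1$ and has $(\log n)^2$ in place of $\log n$. The inequality of [2] also has $(\log n)^2$, assumes $\beta$-mixing, and uses the ambient dimension. The variance parameters of both papers are admissible values of $v$.

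**Remark 3.2.** The bound (3.12) is the Bernstein bound for $\hat n=np/\Gamma_n(p)$ independent observations. This number has order $n/(\log n)^{1/t}$ at every confidence level when $t\ge1$. For $t<1$, it has that order whenever $p\le(\log n)^{1/(1-t)}$.

### 3.3. Optimality.

The first examples have rare runs of equal values. For $t=1$, the need for a logarithm in a variance-sensitive bound was observed for Markov chains in [1].

**Proposition 3.2.** *Fix $b,c,t>0$. Even for stationary real sequences, (3.11) fails for every constant $C_1$ if $(\log n)^{1/t}$ is replaced by $o((\log n)^{1/t})$. For $t<1$, it also fails if $p^{1/t}$ is replaced by $o(p^{1/t})$.*

*Proof.* Let $\varepsilon_j$ be independent, equal to $1$ and to $-1$ with probability $\theta/2$ each, and zero otherwise. Put $\xi_i=\mathrm{sign}(\varepsilon_{i-g+1}+\dots+\varepsilon_i)$. This sequence is centered and stationary, and we may take $B=d=1$ and $v=2g^2\theta$.

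We have $\alpha(k)=0$ for $k\ge g$. For $k<g$, the past and future are conditionally independent given at most $g$ shared variables $\varepsilon_j$. These all vanish with probability at least $1-g\theta$, so $\alpha(k)\le g\theta$. Thus (2.1) holds if $g\theta\le ce^{-bg^t}$.

First take $\theta=1/n$ and $g=\lfloor(\log n/(2b))^{1/t}\rfloor$. This choice is allowed for large $n$, and $nv=2g^2$. Fix an integer $k$. Consider the event that exactly $k$ of the variables $\varepsilon_j$ entering $S$ are nonzero, all equal to $1$, and at distance more than $g$ from each other and from the endpoints. It gives
$$\liminf_{n\to\infty}P(S\ge kg)\ge e^{-1}2^{-k}/k!.$$
With $p=2+\log(2^kk!)$, the improved inequality would imply $k\le C_1\sqrt{2p}$ as $n\to\infty$. This is false for large $k$.

Next let $t<1$, and take $g=n$ and $\theta=ce^{-bn^t}/n$. For large $n$,
$$P(S=n)\ge\tfrac\theta2(1-\theta)^{2n}\ge\theta/4.$$
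Put $p=\log(5/\theta)\sim bn^t$. Then $\sqrt{nvp}$ and $p(\log n)^{1/t}$ are $o(n)$, while $p^{1/t}$ has order $n$. This proves the second assertion. □

Proposition 3.2 leaves open whether, for $t=1$, the logarithm is needed for large deviations. The next theorem shows that it is. Its proof defines a probability law through a signed expansion, in the spirit of Shearer's construction for the local lemma [15].

**Theorem 3.2.** *Fix $b,c>0$. There is $C>0$ such that, for every large $n$, some stationary $\{0,1\}$-valued sequence $(\chi_i)$ satisfies $\alpha(k)\le ce^{-bk}$ for all $k\ge1$, $E\chi_1\le n^{-5}$, and*
$$P(\chi_1=\dots=\chi_y=1)\ge\exp(-Cy/\log n)\qquad\text{for all integers }\sqrt n\le y\le n.$$

*Proof.* Put $A=\max\{16,52b\}$ and $y_0=\lceil\log n\rceil$. For real $y\ge y_0$, let
$$\Lambda(y)=2+\log(y/y_0),\qquad\psi(y)=y/\Lambda(y).$$
Differentiation shows that $\psi$ is increasing and concave, and that
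$$\psi'\ge\frac1{2\Lambda},\qquad\psi\ge\frac{y_0}2,\qquad\frac y{\Lambda(y)^2}\ge\frac{y_0}4.$$

Call an interval $I\subset\mathbb Z$ admissible if $y_0\le|I|\le n$, and give it the weight $w(I)=e^{-A\psi(|I|)}$. Let $g=\lceil6\psi(|I|)\rceil$. If $|I|<2g$, regard $I$ as a single piece. Otherwise cut it into consecutive pieces with lengths in $[g,2g)$, by a rule depending only on $|I|$. For large $n$, every piece has length at most $13\psi(|I|)$, and there are at most $\log_2n$ pieces.

Let $\sigma_I$ be the signed measure on $\{0,1\}^I$ given by the product, over the pieces, of $\delta_{\mathbf 1}-\delta_{\mathbf 0}$. Here $\mathbf 1$ and $\mathbf 0$ are the constant configurations on a piece. The total variation of $\sigma_I$ is at most $n$, and summing out any one piece gives zero.

For a finite interval $V$, define a signed measure on $\{0,1\}^V$ by
$$P_V=\sum_{\mathcal I}\Big(\bigotimes_{I\in\mathcal I}w(I)\sigma_I\Big)\otimes\delta_{\mathbf 0}.$$
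The sum runs over all families $\mathcal I$ of disjoint admissible subintervals of $V$, and the last factor puts zeros at the uncovered sites. Only the empty family contributes to the total mass, which is therefore $1$.

*Step 1: an inequality for the weights.* Let $x\in\{0,1\}^I$ be constant on each piece and not identically $1$. Let $R_1,\dots,R_k$ be its maximal runs of ones. We claim that these runs are admissible and that

$$w(I)\le n^{-3}\prod_{i=1}^kw(R_i).\tag{3.14}$$

For $k=0$, this follows from $\psi\ge y_0/2$. Let $k\ge1$, put $y=|I|$ and $\Lambda=\Lambda(y)$, and let $z\ge1$ be the number of zero pieces. All pieces now have length at least $g\ge6y/\Lambda\ge y_0$. So the runs are admissible and $k\le\Lambda/6$. Also $k\le z+1$, and hence $\log k\le\min\{z,\Lambda/2\}$.

We have $\sum_i|R_i|\le y-zg$. The tangent line to $\psi$ at $y/k$ therefore gives
$$\sum_i\psi(|R_i|)\le\frac y{\Lambda-\log k}-\frac{zg}{2\Lambda}\le\psi(y)+\frac{2zy}{\Lambda^2}-\frac{3zy}{\Lambda^2}\le\psi(y)-\frac{y_0}4.$$
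Since $A\ge16$, this proves (3.14).

*Step 2: positivity.* By translation, let $V$ start at $1$, and fix $x\in\{0,1\}^V$. Put $u_j=P_{[1,j]}(\{x|_{[1,j]}\})$ and $u_0=1$. Sorting families by the interval that covers $j$, if any, we get
$$u_j=\mathbf 1_{\{x_j=0\}}u_{j-1}+\sum_{I=(i,j]}w(I)\,\sigma_I(\{x|_I\})\,u_i,$$
where the sum is over admissible intervals with $i\ge0$. Let $u_j^+$ consist of the first term and the terms for which $x|_I\equiv1$. We prove by induction that

$$u_j\ge(1-1/n)\,u_j^+\ge0.\tag{3.15}$$

Assume (3.15) for all smaller indices, and consider a nonzero term $I=(i,j]$ that is not part of $u_j^+$. Move from $i$ to $j$, crossing each zero of $x|_I$ in one step and each maximal run of ones in one step. A step from $i'$ to $j'$ gives $u_{j'}^+\ge u_{i'}$ for a zero, and $u_{j'}^+\ge w(R)u_{i'}$ for a run $R$. There are at most $n$ steps. By the induction hypothesis and (3.14),
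$$u_j^+\ge(1-1/n)^n\,n^3w(I)u_i\ge\tfrac14n^3w(I)u_i.$$
There are at most $n$ such terms, and $|\sigma_I(\{x|_I\})|=1$ for each. Their total absolute value is thus at most $4n^{-2}u_j^+\le u_j^+/n$. This proves (3.15), so $P_V$ is a probability measure.

Suppose that $|V|\le3n$ and that $I\subset V$ is admissible. The same sequence of steps shows that the configuration equal to $1$ exactly on $I$ has probability at least

$$(1-1/n)^{3n}w(I)\ge w(I)/64.\tag{3.16}$$

*Step 3: the stationary sequence.* Let $U$ be a finite set of sites. A family containing an interval disjoint from $U$ contributes zero to the marginal on $U$. That marginal is therefore the same for all $V$ containing the sites within distance $n$ of $U$. These marginals are consistent and translation invariant, so they define a stationary sequence $(\chi_i)$.

The families containing a given interval $I$ sum to $P_{V_-}\otimes w(I)\sigma_I\otimes P_{V_+}$, where $V_\pm$ are the parts of $V$ on either side of $I$. By Step 2, this measure has total variation at most $nw(I)$. At most $n^2$ admissible intervals contain a given site. Hence $E\chi_1\le n^3e^{-Ay_0/2}\le n^{-5}$.

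For $y\ge\sqrt n$ and large $n$, we have $\Lambda(y)\ge\frac13\log n$. The required lower bound now follows from (3.16), with $C=4A$.

*Step 4: mixing.* Fix $k\ge1$ and put $j=\lfloor k/2\rfloor$. Consider events that depend on finitely many sites outside $[1,k-1]$, and take $V$ large. The families in which no interval contains both $j$ and $j+1$ sum to the product probability measure
$$P_{V\cap(-\infty,j]}\otimes P_{V\cap(j,\infty)}.$$

Every other family has exactly one interval $I$ containing both sites. If the piece of $I$ containing $j$ lies in $[1,k-1]$, the contribution of $I$ to our events is zero. Otherwise this piece contains $0$ or $k$, so its length is at least $k/2$. Then $\psi(|I|)\ge k/26$, and
$$w(I)\le e^{-Ay_0/4}e^{-Ak/52}\le n^{-4}e^{-bk}.$$
On the events considered, $P_V$ therefore differs from a product measure by at most $n^{-1}e^{-bk}$. By approximation with cylinder events, $\alpha(k)\le3n^{-1}e^{-bk}$. This is at most $ce^{-bk}$ for large $n$. □

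**Remark 3.3.** For $\xi_i=\chi_i-E\chi_i$ we may take $B=d=1$ and $v=n^{-4}$. Theorem 3.2 then shows that the exponent in (3.13) is attained, up to a constant, throughout $\sqrt n\le x\le n/2$. In particular, no bound $P(S\ge n/2)\le Ce^{-n/C}$ holds uniformly under exponential mixing. For $x$ proportional to $n$, a matching scalar upper bound was already given in [10, Corollary 12].

## 4. Regularized semi-supervised least squares regression

We return to (1.1). Assume (1.2), and let the stationary sequence $(z_i)$ satisfy (2.1). Put $n=m+l$, where $m\ge3$. Constants in this section do not depend on $m,l,\lambda$ or $\eta$.

### 4.1. Error analysis.

Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$. The spectral theorem gives the standard bounds (see [16, 20])

$$\|f_\lambda-f_\rho\|_{L^2_{\rho_X}}\le\lambda^r\|g_\rho\|_{L^2_{\rho_X}},\qquad\|f_\lambda\|_K\le\max\{\lambda^{r-1/2},\kappa^{2r-1}\}\|g_\rho\|_{L^2_{\rho_X}}.\tag{4.1}$$

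Put $\phi_i=(L_K+\lambda I)^{-1/2}K_{x_i}$. Then
$$\|\phi_i\|_K^2\le\kappa^2/\lambda,\qquad E\|\phi_i\|_K^2=\mathcal N(\lambda),\qquad E(\phi_i\otimes\phi_i)\preceq I.$$
Define
$$\mathcal E_1=\Big\|\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i-E(\phi_1\otimes\phi_1)\Big\|,\qquad\mathcal E_2=\Big\|\frac1m\sum_{i=1}^my_i\phi_i-E(y_1\phi_1)\Big\|_K,$$
$$\mathcal E_3=\Big\|\frac1n\sum_{i=1}^nf_\lambda(x_i)\phi_i-E\big(f_\lambda(x_1)\phi_1\big)\Big\|_K.$$

**Proposition 4.1.** *If $\mathcal E_1\le1/2$, then $\|f_{D^*,\lambda}-f_\lambda\|_{L^2_{\rho_X}}\le2(\mathcal E_2+\mathcal E_3)$.*

*Proof.* Let $\hat L=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. Since $\lambda f_\lambda=L_Kf_\rho-L_Kf_\lambda$,
$$(\hat L+\lambda I)(f_{D^*,\lambda}-f_\lambda)=\Big(\frac1m\sum_{i=1}^my_iK_{x_i}-L_Kf_\rho\Big)-(\hat L-L_K)f_\lambda.$$
Multiply by $(L_K+\lambda I)^{-1/2}$. The right-hand side then has norm at most $\mathcal E_2+\mathcal E_3$. By hypothesis,
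$$(L_K+\lambda I)^{-1/2}(\hat L+\lambda I)(L_K+\lambda I)^{-1/2}\succeq\tfrac12I.$$
The claim follows because $\|f\|_{L^2_{\rho_X}}\le\|(L_K+\lambda I)^{1/2}f\|_K$ for $f\in\mathcal H_K$. □

### 4.2. Learning rate.

**Theorem 4.1.** *Suppose that $\hat m=m/(\log m)^{1/t}\ge1$. Let $\lambda=\hat m^{-1/(2r+\beta)}$, $0<\eta<1$ and $p=\log\big(3(2+\mathcal N(\lambda))/\eta\big)$. There are constants $C_2\ge1$ and $C_3$ such that, if*

$$m+l\ge C_2\lambda^{-1}\Gamma_{m+l}(p),\tag{4.2}$$

*then with confidence $1-\eta$,*
$$\|f_{D^*,\lambda}-f_\rho\|_{L^2_{\rho_X}}\le C_3\,\hat m^{-\frac r{2r+\beta}}\times\begin{cases}\big(\log\frac6\eta\big)^{\max\{1,1/t\}},&r+\beta\ge1/2,\\[2pt]\eta^{-1/2},&r+\beta<1/2.\end{cases}$$

*Proof.* We bound each $\mathcal E_i$ with confidence $1-\eta/3$.

For $\xi_i=\phi_i\otimes\phi_i-E(\phi_1\otimes\phi_1)$ we have
$$\|\xi_i\|\le\kappa^2/\lambda,\qquad\|\xi_i\|_{HS}^2\le2\kappa^4/\lambda^2,\qquad E\xi_i^2\preceq(\kappa^2/\lambda)E(\phi_1\otimes\phi_1).$$
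Thus (3.12) applies with $B=\sigma^2=\kappa^2/\lambda$ and $d=2+\mathcal N(\lambda)$. By (4.2), it gives $\mathcal E_1\le1/2$ when $C_2$ is large enough.

Put $q=\log(6/\eta)\le p$, $\bar q=q^{\max\{1,1/t\}}$ and $\gamma_k=\Gamma_k(q)/k$. The function $(\log k)^{1/t}/k$ is eventually decreasing. Together with (4.2), this gives

$$\gamma_n\le\lambda,\qquad\gamma_n\le C\gamma_m,\qquad\gamma_m\le2\bar q\lambda^{2r+\beta}.\tag{4.3}$$

Write $f_\lambda=f_\rho+(f_\lambda-f_\rho)$, and use $|f_\rho|\le M$, $|f_\lambda|\le\kappa\|f_\lambda\|_K$ and (4.1). We obtain
$$E\|f_\lambda(x_1)\phi_1\|_K^2\le C(\lambda^{-\beta}+\lambda^{2r-1}),\qquad\|f_\lambda(x_1)\phi_1\|_K\le C(\lambda^{r-1}+\lambda^{-1/2}).$$
The vector form of (3.12) and (4.3) now give
$$\mathcal E_3\le C\Big(\sqrt{(\lambda^{-\beta}+\lambda^{2r-1})\gamma_n}+(\lambda^{r-1}+\lambda^{-1/2})\gamma_n\Big)\le C\bar q\lambda^r.$$
For the term $\lambda^{-1/2}\gamma_n$, we used the first bound in (4.3) when $r\le1/2$, and the other two when $r>1/2$.

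If $r+\beta\ge1/2$, the same inequality gives
$$\mathcal E_2\le C\big(\sqrt{\lambda^{-\beta}\gamma_m}+\lambda^{-1/2}\gamma_m\big)\le C\bar q\lambda^r.$$
If $r+\beta<1/2$, Lemma 2.1 and the Cauchy–Schwarz inequality give instead
$$E\mathcal E_2^2\le\frac Cm\Big(\lambda^{-\beta}+\sum_{k\ge1}\min\{\lambda^{-\beta},\alpha(k)/\lambda\}\Big)\le\frac{C\lambda^{-\beta}}{\hat m}=C\lambda^{2r}.$$
Here the terms with $k>C(\log m)^{1/t}$ sum to $\mathcal O(1)$, because $1/\lambda$ is at most a fixed power of $m$. Markov's inequality then gives $\mathcal E_2\le C\eta^{-1/2}\lambda^r$, and we also have $\bar q\le C\eta^{-1/2}$.

Proposition 4.1 and (4.1) complete the proof. □

**Remark 4.1.** Fix $\eta$. If $2r+\beta>1$, then (4.2) holds with $l=0$ for all large $m$. So unlabelled data are unnecessary in the same range as for independent samples in [9]. If $2r+\beta\le1$, it suffices to have $m+l$ of order $m^{1/(2r+\beta)}$, up to logarithms, instead of the $m^{(1+\beta)/(2r+\beta)}$ required in [20]. In all cases the exponent of $\log m$ in the rate falls from $3/(2t)$ to $r/(t(2r+\beta))$.

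## 5. Concluding remarks

The operator Bernstein inequality holds under $\alpha$-mixing, and the covariance inequality in Hilbert space is the only property of mixing needed to prove it. Under exponential mixing the cost is one logarithm in the linear term. That logarithm is necessary both at fixed confidence and for large deviations.

We have not proved a minimax lower bound for the regression problem in Section 4. Theorem 3.1 also applies to algebraic mixing $\alpha(k)\le ck^{-\gamma}$, where it gives $\tau\le C(n^7e^{4p})^{1/\gamma}$. We do not claim that this is sharp.
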